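# Neural Network Training in Nearly Linear Time with Phase-Sampled Tensor Operations

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a network of $N$ units on $T$ examples takes order $NT$ unit evaluations. We show that sampling the tensor operations can reduce this to $O((N+T)\log^3(NT))$. The result is a real network of the same architecture whose predictions are within $o((N+T)^{-1/2})$ of those produced by exact SGD. This holds for residual networks of any depth in the mean-field scaling, with analytic activations, bounded weights and a fixed sum of learning rates. The initialization and the data are arbitrary.

The method is column-row sampling with a random complex phase on each retained term. For entire activations and losses, the phase makes the whole non-linear training run exactly unbiased. We prove that the error is optimal up to logarithmic factors, and that the same scheme with real masks is polynomially slower. We also give a version for deep fully-connected networks.

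## 1 Introduction

Adelman et al. [1] proposed to speed up training by computing only a sample of the terms in each tensor operation. They asked whether networks can be trained in this way, and how the outcome relates to exact training. Their best experiments sample both the forward and the backward pass. Their theorem for deep networks covers only the backward pass, because an unbiased product becomes biased after a non-linearity. The theorem also leaves open whether cheaper steps reduce the total cost.

A claim of speedup needs a demanding notion of accuracy. If a constant error is acceptable, a smaller network trained on less data may do equally well. The predictions of a network with $N$ units trained on $T$ examples typically fluctuate by $N^{-1/2}+T^{-1/2}$ when the initialization and data are redrawn. We therefore ask: *how much of the training computation can be skipped while changing the trained network by less than these fluctuations?*

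For deep networks in the mean-field scaling, almost all of it can be skipped. When $N=T$, each example needs to meet only $O(\log^3N)$ units.

The obstacle is bias. A real mask that keeps $k$ terms of an average has variance of order $1/k$. A non-linearity turns this variance into a bias of the same order, which does not average out over training. A *complex* mask $\xi$ can be zero with probability close to one and still satisfy $\mathbb E[\xi^m]=1$ for every $m$. An analytic computation then behaves, in expectation, as if no term had been dropped.

We make the following contributions:

- We introduce *Phase-CRS*. For entire activations and losses it is unbiased through any number of layers and training steps, at any sampling rate (Theorem 1).
- We show that a budget of $S$ unit evaluations reproduces the exact run with error $\tilde O(S^{-1/2})$, for budgets down to $\tilde O(N+T)$ (Theorem 2). The constants are polynomial in a condition number of the exact run.
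- We obtain a cost nearly linear in parameters plus examples for fully-connected networks (Theorem 3).
- We show that real masks cannot achieve this rate (Proposition 1), that no algorithm improves it beyond logarithms (Theorem 4), and that shrinking the model or the data set is not in general a substitute (Proposition 4).

| Method | Evaluations for error $O(n^{-1/2})$ when $N=T=n$ |
|---|---|
| Exact SGD | $\Theta(n^2)$ |
| Independent real masks, including Bernoulli-CRS | $\Omega(n^{3/2})$ |
| Phase-CRS | $O(n\log^3 n)$ |
| Any algorithm | $\Omega(n)$ |

## 2 Related work

### 2.1 CRS

Column-row sampling (CRS) [2] approximates $A^\top B$ by a reweighted sample of its outer products. The Bernoulli variant of [1] is
$$A^\top B\approx\sum_j \xi_j\,A^{\top(j)}B_{(j)},\tag{1}$$
where the independent *masks* $\xi_j$ equal $1/p_j$ with probability $p_j$ and vanish otherwise. Later work develops unbiased randomized backpropagation on top of an exact forward pass [3, 4]. An exact forward pass already costs $NT$ over a run.

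### 2.2 Sampling and Dropout in Large Networks

The closest result we know is due to Chizat, Marion and Yesbay [6], for two-layer mean-field networks. They show that Dropout has no effect on the infinite-width, small-step limit when the numbers of units per step and of updates per unit both diverge. They find different limits when either number stays bounded. Their limit theorem does not compare the two runs at the scale of finite-size fluctuations.

Maass and Chizat [7] study Dropout in large residual networks, and we use the residual model of Chizat [5]. Real masks also underlie the random batch method [8], which is related to Dropout in [9].

### 2.3 Removing Bias

Multilevel Monte Carlo reduces or removes bias in nested expectations [10, 11] and in mean-field limits [12, 13]. It estimates a limiting quantity by a signed combination of simulations of different sizes. Our target is a given finite run, and we recover a network of the same size from a single sampled run.

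Complex noise has been used to cancel bias before. Stefanski [14] adds imaginary Gaussian noise to estimate entire functions of a normal mean, and the positive-P method [15] represents quantum moments by complex random variables. Martingales that are preserved by holomorphic maps are classical [16]. Phase masks have also been proposed as a form of Dropout for optical networks [17]. What we add is a *sparse* mask with exact holomorphic moments, and an analysis showing that it keeps a whole training run stable.

## 3 Approximate Training with Real Masks

Consider a residual network with $N$ units, divided into layers in any way. Write $i\prec j$ if unit $i$ is in an earlier layer than unit $j$, and number the units so that $i\prec j$ implies $i<j$.

On input $x$, the residual stream starts at $h^{\rm in}(x)\in\mathbb R^d$. Unit $j$ reads the stream $h$ entering its layer and adds $\frac1N\phi_j(\theta_j,h;x)$ to it. The output is the final stream. The basic example is $\phi((u,v),h)=v\,\sigma(u^\top h)$, for which the sum over a layer is a matrix product and each unit is a column-row pair. A unit may also be a convolution channel or an attention head.

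Fix initial weights $\theta_{0j}$, inputs $x_t$ and losses $\ell_t$ for $0\le t<T$. Let $\eta=\tau/T$ with $\tau\ge1$. Sampled SGD, with forward masks $\xi$ and backward masks $\zeta$, is
$$
\begin{aligned}
h_{tj}&=h^{\rm in}(x_t)+\frac1N\sum_{i\prec j}\xi_{ti}\,\phi_i(\theta_{ti},h_{ti};x_t),\\
o_{tj}&=h^{\rm in}(x_t)+\frac1N\sum_{i}\xi_{ti}\,\phi_i(\theta_{ti},h_{ti};x_t),\\
b_{tj}&=\nabla\ell_t(o_{tj})+\frac1N\sum_{i\succ j}\zeta_{ti}\,\partial_h\phi_i(\theta_{ti},h_{ti};x_t)^\top b_{ti},\\
\theta_{tj}&=\theta_{0j}-\eta\sum_{s<t}\zeta_{sj}\,\partial_\theta\phi_j(\theta_{sj},h_{sj};x_s)^\top b_{sj}.
\end{aligned}\tag{2}
$$
The output $o_{tj}$ does not depend on $j$. The redundant index simplifies the analysis.

Setting all masks to one gives exact SGD with the mean-field learning rate $\eta N$. We mark its variables with a star and write $f^*$ for the trained network. Test inputs are always evaluated without sampling.

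If each mask is nonzero with probability $p$, the run takes $2pNT$ evaluations of a unit or its derivatives in expectation. It also takes $T$ evaluations of $h^{\rm in}$ and $\nabla\ell_t$. The nonzero masks can be located by geometric skips, and the streams change only at those units, so unsampled units cost nothing.

No real mask distribution avoids bias.

**Proposition 1.** *Let the masks be i.i.d., real, square integrable, and nonzero with probability at most $p\in[1/N,1/2]$, with $N$ even. There is an instance with two residual layers, polynomial units, a linear loss and $\tau=1$ on which the trained prediction has bias at least $1/(32pN)$.*

An error of $O(T^{-1/2})$ therefore requires $\Omega(\sqrt T)$ units per example.

## 4 Phase-CRS

**Phase-CRS:** For a rate $p\in(0,1/2]$, put $R=2/p-1$. A *phase mask* is zero with probability $1-p$. Otherwise it equals $Re^{\mathrm i\omega}$, where $\omega\in[-\pi,\pi]$ has density
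$$\frac{(1-p)R\,(1+\cos\omega)}{\pi p\,|Re^{\mathrm i\omega}-1|^2}.\tag{3}$$
Phase-CRS uses independent phase masks in (1) and (2). All functions are evaluated by analytic continuation, and transposes are taken *without* conjugation.

The density is at most three times the uniform one, so a phase can be drawn by rejection in constant expected time.

**Proposition 2.** *If $g$ is holomorphic on a neighborhood of $\{|z|\le R\}$, then $\mathbb E[g(\xi)]=g(1)$. Moreover,*
$$|\xi-1|\le 2/p,\qquad \mathbb E|\xi-1|^2\le 4/p.$$
*No mask that vanishes with probability at least $1-p$ and has all moments equal to one is supported in a smaller disc centered at zero.*

**Theorem 1.** *Consider any network built from sums, products and entire activations, trained by finitely many SGD steps on an entire loss. Replace any of its tensor operations, in either pass, by Phase-CRS with arbitrary fixed rates. A mask may be reused in several operations. Then the expected final weights and the expected test predictions equal those of exact training.*

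This covers, for example, GELU networks with squared loss. It does not control the variance. It also excludes functions with complex singularities, such as $\tanh$ and softmax. The next section addresses both points.

## 5 Approximate Training of Non-Linear Deep Networks

Norms are Euclidean, and balls are complex and open. We make two assumptions, with $M\ge1$.

**(T)** The functions $\phi_i$, $\partial_h\phi_i^\top b$, $\partial_\theta\phi_i^\top b$ and $\nabla\ell_t$ in (2) are holomorphic and bounded by $M$ when each of their arguments $\theta,h,b,o$ is within distance $1$ of its exact value.

**(E)** At the test input $x$, let $h_j^*(x)$ be the stream entering unit $j$ of $f^*$. The map $\theta\mapsto\phi_j(\theta,h^*_j(x);x)$ is holomorphic and bounded by $M$ within distance $1$ of $\theta^*_{Tj}$. For real $\theta$ in that ball, $\phi_j(\theta,\cdot\,;x)$ is $\Gamma$-Lipschitz on $\mathbb R^d$.

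The radius $1$ is a normalization, since all norms may be multiplied by a common factor. With this freedom, the assumptions hold for units $v\,\sigma(u^\top h)$ with GELU, SiLU, softplus or $\tanh$, and for squared or cross-entropy loss, whenever the data and the exact weights are bounded. We assume nothing about the sampled run.

Let $\Lambda\ge1$ be the *condition number* of the exact run. It measures the total first-order response of the variables in (2) to additive perturbations of these variables. It is defined in Appendix A, with the weights given in Appendix B.3. Put $\kappa=\Lambda\tau M$.

After training, we round each complex weight $\hat\theta_j$ to a real weight $\tilde\theta_j$ and a real multiplier $\nu_j$ on the unit's output (Lemma 2). The multiplier can be absorbed in the outgoing weights. Call the resulting real network $\tilde f$.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Assume (T), let $\delta\in(0,1/2]$ and $\lambda=\log(NT/\delta)$, and choose*
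$$C\kappa^4\lambda^3\le k\le\tfrac12\min(N,T).$$
*Run (2) with phase masks of rate $p=k/\min(N,T)$. The expected number of unit evaluations is $2S$, where $S=k\max(N,T)$. There is an event $G$ of probability at least $1-\delta$ such that every test input satisfying (E) has*
$$\mathbb E\Big[\mathbf 1_G\,\|\tilde f(x)-f^*(x)\|^2\Big]\le \frac{C\,e^{3\Gamma}M^2\kappa^2\lambda^2}{S}.$$

The condition number does not grow with the size of the computation.

**Proposition 3.** *Under (T), $\Lambda\le\exp(C_M\tau)$, where $C_M$ depends only on $M$. For linear regression with features and labels in $[-1,1]$, zero initialization and $\eta\le1$, the quantity $\kappa$ is at most polynomial in $\tau$.*

**Corollary.** *Fix $M,\tau,\Gamma$, and let $\min(N,T)$ exceed a sufficiently large constant times $\log^3(NT)$. At any depth, Phase-CRS trains the network with $O((N+T)\log^3(NT))$ expected unit evaluations. Outside an event of probability $1/(NT)$, its mean squared deviation from exact training is*
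$$O\!\left(\frac1{(N+T)\log(NT)}\right).$$

The weights may move a constant distance during the run, so the network need not stay close to its linearization. Longer runs are also covered: the cost remains $(N+T)^{1+o(1)}$ as long as $\kappa=(NT)^{o(1)}$.

The proof switches the masks on one at a time, leaving all later masks equal to one. By Proposition 2, every variable of the computation is a martingale along this sequence. Each increment travels only through exact operations, so it is controlled by $\Lambda$. Concentration then keeps the run inside the region of analyticity.

## 6 Approximating Fully-Connected Layers

The same argument applies when both sides of a weight matrix are wide. Consider the mean-field network of width $n$ and depth $L$,
$$z^l_i=\frac1n\sum_jW^l_{ij}a^{l-1}_j,\qquad a^l=\sigma(z^l),\qquad a^0=x,\qquad f(x)=\frac1n\sum_ic_ia^L_i,$$
with fixed $c_i$. Sampled SGD with learning rate $\eta n^2$ is
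$$
\begin{aligned}
z^l_{ti}&=\frac1n\sum_j\xi^{l-1}_{tj}W^l_{tij}a^{l-1}_{tj},
&o_t&=\frac1n\sum_i\xi^L_{ti}c_ia^L_{ti},\\
e^{l-1}_{tj}&=\frac1n\sum_i\zeta^l_{ti}W^l_{tij}\sigma'(z^l_{ti})e^l_{ti},
&e^L_{ti}&=c_i\,\ell_t'(o_t),\\
W^l_{tij}&=W^l_{0ij}-\eta\sum_{s<t}\chi^l_{sij}\,\sigma'(z^l_{si})e^l_{si}a^{l-1}_{sj}.
\end{aligned}\tag{4}
$$
The phase masks $\xi,\zeta$ have rate $k/n$, and the phase masks $\chi$ have rate $k/\min(n^2,T)$.

Append an unsampled forward pass on a test input $x$. As in (T), assume that each summand, without its mask and its factor $1/n$ or $\eta$, is holomorphic and bounded by $M$ within distance $1$ of its exact arguments. Let $\kappa=\Lambda\tau M$, where $\Lambda$ is the condition number of this computation (Appendix B.4).

**Theorem 3.** *Let $\delta\in(0,1/2]$ and $C\kappa^4\log(LnT/\delta)\le k\le\frac12\min(n,T)$. Then (4) can be run in $O(Lk^2(n^2+T))$ expected scalar operations. On an event $G$ of probability at least $1-\delta$, the trained complex network $\hat f$ satisfies*
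$$\mathbb E\Big[\mathbf 1_G\,|\operatorname{Re}\hat f(x)-f^*(x)|^2\Big]\le\frac{CL\kappa^2}{kT}.$$
*Moreover, $\Lambda\le\exp(C_{M,L}\tau)$.*

Exact training costs $\Theta(Ln^2T)$.

## 7 Optimality

The rate in Theorem 2 is the best possible up to the factor $\lambda^2$. This is so even for algorithms that choose adaptively which terms to evaluate.

**Theorem 4.** *Let $1\le S\le NT/1000$. There is a family of instances with $M,\tau,\Gamma=O(1)$ on which every algorithm that inspects at most $S$ unit-example pairs in expectation has worst-case mean squared error at least $1/(256S)$ in estimating $f^*(x)$.*

One might hope to match the speedup by exact training of a smaller model on less data. A simple regression problem rules this out. Let $z$ be a uniform hidden sign. Given $z$, let the features $x_1,x_2,\dots$ and the label $y$ be independent signs with
$$\mathbb E[x_j\mid z]=z/2,\qquad \mathbb E[y\mid z]=\alpha z,$$
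where $\alpha\in[1/4,3/4]$ is unknown. The excess risk of a predictor $f$ is $\mathbb E(f(x)-\alpha z)^2$.

**Proposition 4.** *A method that fits a linear predictor on $N$ features from $T$ examples, and reaches excess risk $\varepsilon$ with probability $0.9$ for every $\alpha$, needs $NT=\Omega(\varepsilon^{-2})$. Phase-CRS meets this guarantee with $\varepsilon^{-1}\operatorname{polylog}(1/\varepsilon)$ expected operations.*

## 8 Conclusion

A random phase removes the bias that non-linearities create from sampling noise. For analytic networks in the mean-field scaling, this changes the cost of training from the product of model size and data size to nearly their sum.

The results do not cover ReLU or deterministic top-$k$ selection. They give no savings for layers that rely on cancellation among weights of size $n^{-1/2}$. We count operations in exact arithmetic, have not optimized constants, and report no experiments.

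# Appendices

## A Phase-CRS Properties

We prove a general stability theorem, from which Theorems 2 and 3 follow.

A *program* has nodes $v=1,\dots,V$ with values in complex Euclidean spaces, given by
$$u_v=c_v+\sum_{e\to v}\xi_{a(e)}\,g_e(u).$$
Each term $e$ has one target node and at most three argument nodes, all preceding the target. We put $\xi_0=1$ for unsampled terms. The masks $\xi_1,\xi_2,\dots$ are finitely many independent phase masks with rates $p_a$. The exact run $u^*$ has all masks equal to one.

A node *depends* on a mask if one of its terms carries that mask or has an argument that depends on it.

Fix node weights $\pi_v>0$, term bounds $w_e$, and numbers $B\ge1$ and $\beta>0$. Define
$$D_{vv'}=\sum_{\substack{e\to v\\ v'\text{ an argument of }e}}w_e,\qquad w_{va}=\sum_{\substack{e\to v\\ a(e)=a}}w_e,\qquad m_a=\sum_v\pi_vw_{va}.$$
We require four conditions.

- **(P1)** Each $g_e$ is holomorphic and bounded by $w_e$ when all its arguments are within distance $1$ of their exact values.
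- **(P2)** For all $v,v'$, we have $\sum_{e\to v}w_e\le B$ and $\sum_v\pi_vD_{vv'}\le B\pi_{v'}$.
- **(P3)** The arguments of a term carrying mask $a\ge1$ depend only on masks of smaller index.
- **(P4)** For all $v$ and all $a\ge1$, we have $w_{va}\le\beta p_a$.

For a nonnegative $V\times V$ matrix $X$, set
$$\|X\|_\diamond=\max\Big\{\max_v\sum_{v'}X_{vv'},\ \max_{v'}\frac1{\pi_{v'}}\sum_v\pi_vX_{vv'}\Big\}.$$
This norm is submultiplicative, and $\|D\|_\diamond\le3B$.

Let $J$ be the Jacobian of $u\mapsto(\sum_{e\to v}g_e(u))_v$ at $u^*$. It is strictly block lower triangular. Put $K=(I-J)^{-1}$. For a block vector or block matrix, $|\cdot|$ denotes the array of Euclidean or operator norms of its blocks. The *condition number* is
$$\Lambda=\big\||K|\big\|_\diamond .$$

An *observable* is a function $O(u)=\sum_v\pi_vq_v(u_v)$. Here the $q_v$ take values in a common Euclidean space, and are holomorphic and bounded by $1$ within distance $1$ of $u_v^*$.

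**Theorem 5.** *Assume (P1)–(P4), let $\delta\in(0,1)$, and suppose that*
$$\rho:=6\Lambda\sqrt{B\beta\log(2V/\delta)}\le\frac1{72\Lambda B}.$$
*There is an event $G$ of probability at least $1-\delta$ on which the sampled run is defined and $\max_v\|u_v-u_v^*\|\le\rho$. Every observable satisfies*
$$\mathbb E\Big[\mathbf 1_G\|O(u)-O(u^*)\|^2\Big]\le64\Lambda^2\sum_{a\ge1}\frac{m_a^2}{p_a}.$$

We first bound the effect of one mask. Define the deterministic quantities
$$\bar K=\sum_{r\ge0}(12\rho|K|D)^r|K|,\qquad I_{va}=\sum_{v'}\bar K_{vv'}w_{v'a}.$$
Since $\|12\rho|K|D\|_\diamond\le36\rho\Lambda B\le1/2$, we have $\|\bar K\|_\diamond\le2\Lambda$. Therefore
$$I_{va}\le2\Lambda\beta p_a,\qquad\sum_aI_{va}\le2\Lambda B,\qquad\sum_v\pi_vI_{va}\le2\Lambda m_a.\tag{5}$$
Also $6\Lambda\beta\le\rho^2\le\rho$. Let $u^{(a)}$ be the run that uses $\xi_1,\dots,\xi_a$ and sets all later masks to one.

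**Lemma 1.** *Suppose that $u^{(a-1)}$ is defined and within $\rho$ of $u^*$ at every node. Let $u(z)$ be the same run with mask $a$ set to $z$. On the disc $|z-1|<3/p_a$, this run is defined and holomorphic in $z$, stays within $2\rho$ of $u^*$, and satisfies*
$$\|u_v(z)-u_v^{(a-1)}\|\le|z-1|\,I_{va}.\tag{6}$$

*Proof.* Give the arguments of $g_e$ the maximum of their norms. Cauchy's estimate bounds the derivative of $g_e$ by $w_e$ at the exact arguments, and by $2w_e$ within distance $1/2$ of them. By the Schwarz lemma, the derivative at distance $r<1/2$ differs from the derivative at the exact arguments by at most $6rw_e$.

We use induction on $v$. If (6) holds for all earlier nodes, then (5) places them within $\rho+6\Lambda\beta\le2\rho$ of $u^*$. Thus $u_v(z)$ is defined and holomorphic. Put $y=u(z)-u^{(a-1)}$ on the nodes up to $v$.

By (P3), $y$ vanishes on the arguments of every term carrying one of the masks $1,\dots,a$. Such terms contribute nothing to $Jy$. Their contribution to $y$ is $(z-1)g_e(u^{(a-1)})$ if they carry mask $a$, and zero otherwise. Every remaining term has coefficient one in both runs. The derivative estimate then gives
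$$y=s+Jy+r,\qquad |s|\le|z-1|\,w_{\cdot a},\qquad |r|\le12\rho D|y|,$$
with entrywise inequalities. All matrices are lower triangular, so on the nodes up to $v$,
$$|y|\le|z-1|\,|K|w_{\cdot a}+12\rho|K|D\,|y|.$$
The matrix $|K|D$ is nilpotent. Iterating this inequality gives (6) at $v$. ∎

*Proof of Theorem 5.* Stop the sequence $u^{(0)}=u^*,u^{(1)},\dots$ at the first index where some node is farther than $\rho$ from its exact value. Lemma 1 applies to every step up to and including that one. Its disc contains $\{|z|\le2/p_a-1\}$. By Proposition 2, the stopped sequences $u_v^{(a)}$ and $O(u^{(a)})$ are martingales.

By Proposition 2, (5) and (6), the increments of $u_v^{(a)}$ are bounded by $4\Lambda\beta$. Their conditional second moments sum to at most
$$\sum_a\frac4{p_a}I_{va}^2\le8\Lambda\beta\sum_aI_{va}\le16\Lambda^2B\beta.$$

We use the Bernstein form of [18, Theorem 3.4]. If a Hilbert-space martingale starts at zero, has increments bounded by $b$, and has conditional second moments summing to at most $s^2$, then its norm ever reaches $r$ with probability at most
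$$2\exp\Big(-\frac{r^2}{2s^2+2br/3}\Big).$$
Hence a given node leaves its ball with probability at most
$$2\exp\big(-\rho^2/(36\Lambda^2B\beta)\big)=\delta/V.$$
Let $G$ be the event that no node leaves. It has probability at least $1-\delta$.

Each $q_v$ is $2$-Lipschitz within distance $1/2$ of $u_v^*$. By (5) and (6), the $a$-th increment of the stopped observable is at most $4\Lambda m_a|\xi_a-1|$. Its second moment is at most $64\Lambda^2m_a^2/p_a$. Martingale increments are orthogonal, and on $G$ the stopped observable ends at $O(u)$. This proves the bound. ∎

## B Proofs

### B.1 Proofs for Section 3 - Real Masks

*Proof of Proposition 1.* Take $d=2$, $h^{\rm in}=0$, zero initial weights and $\ell_t(o)=-o_2$. The first layer has $N/2$ units with constant value $(2,0)$. The second has $N/2$ units with value $(0,\theta g(h_1))$. We consider two activations, $g_0(s)=1$ and $g_1(s)=1+(s-1)^2$.

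For both, exact training gives second-layer weights equal to $1$, and the second output coordinate equals $1/2$.

Let $\alpha$ be the mean of a mask, and let $\hat h=\frac2N\sum_{i\le N/2}\xi_{ti}$. After sampled training, the second output coordinate has mean $\frac\alpha2\mathbb E g(\hat h)$. If $\alpha<1/2$, the bias for $g_0$ exceeds $1/4$ in absolute value.

Otherwise, Cauchy–Schwarz gives $\operatorname{Var}\xi\ge\alpha^2(1/p-1)\ge\alpha^2/(2p)$. The biases for $g_0$ and $g_1$ then differ by
$$\frac\alpha2\,\mathbb E(\hat h-1)^2\ge\frac{\alpha^3}{2pN}\ge\frac1{16pN}.$$
One of them is at least half this large. ∎

### B.2 Proofs for Section 4 - Phase-CRS

*Proof of Proposition 2.* The Poisson kernel of the disc of radius $R$ at the point $1$ is
$$P(\omega)=\frac{R^2-1}{|Re^{\mathrm i\omega}-1|^2}.$$
Its minimum is $(R-1)/(R+1)=1-p$. Expression (3) equals $(P(\omega)-(1-p))/(2\pi p)$, so it is a probability density. The mean value property and Poisson's formula give
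$$\mathbb E g(\xi)=(1-p)g(0)+\int_{-\pi}^{\pi} g(Re^{\mathrm i\omega})\big(P(\omega)-(1-p)\big)\frac{d\omega}{2\pi}=g(1).$$
Furthermore $|\xi-1|\le R+1=2/p$, and $\mathbb E|\xi-1|^2=pR^2-1\le4/p$.

For the last claim, let a mask with all moments equal to one be supported in $|z|\le r$. Then $r\ge1$. For $r'>r$, the function $H(z)=(r'-z)/(r'+z)$ has positive real part and a uniformly convergent power series on that disc. Hence
$$\frac{r'-1}{r'+1}=\mathbb E\operatorname{Re}H(\xi)\ge(1-p)H(0)=1-p.$$
This says $r'\ge R$. Let $r'$ decrease to $r$. ∎

*Proof of Theorem 1.* Each final weight and each prediction is an entire function of finitely many bounded independent masks. Apply Proposition 2 to one mask at a time. ∎

### B.3 Proofs for Section 5 - Non-Linear Deep Networks

We begin with the rounding step.

**Lemma 2.** *For an integer $Q\ge1$, there is a randomized map from a complex vector $\hat\theta$ to a real vector $\tilde\theta$ and a real number $\nu$, with $|\nu|\le3/2$, that has the following property. Suppose $\theta^*$ is real and $\|\hat\theta-\theta^*\|\le1/(32Q)$. Let $g$ be holomorphic and bounded by $M$ on the unit ball about $\theta^*$, and real at real points. Then $\tilde\theta$ lies in that ball, and*
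$$\|\mathbb E[\nu g(\tilde\theta)]-\operatorname{Re}g(\hat\theta)\|\le16^{-Q}M,\qquad
\operatorname{Var}[\nu g(\tilde\theta)]\le2000\,Q^2M^2\|\operatorname{Im}\hat\theta\|^2.$$

*Proof.* If $\hat\theta$ is real, return it with $\nu=1$. Otherwise write $\hat\theta=\alpha+\mathrm iye$, with $\alpha$ real, $e$ a real unit vector and $y>0$. Put $z=8Qy\le1/4$.

Let $L_s$ be the Lagrange basis polynomials for the integer nodes $-Q,\dots,Q$, and let $c_s=\operatorname{Re}L_s(\mathrm iz)$. Then $\sum_sc_s=1$. For $s\ne0$,
$$|c_s|=\frac{z^2}{z^2+s^2}\cdot\frac{\prod_{m=1}^Q(m^2+z^2)}{(Q+s)!\,(Q-s)!}\le\frac{z^2}{s^2}\,e^{\pi^2z^2/6},$$
where we used $(Q+s)!(Q-s)!\ge(Q!)^2$. It follows that $\sum_{s\ne0}|c_s|\le4z^2$ and $c_0>0$. Thus $Z=\sum_s|c_s|$ lies in $[1,1+8z^2]\subseteq[1,3/2]$.

Choose $s$ with probability $|c_s|/Z$, and return
$$\tilde\theta=\alpha+\frac{s}{8Q}\,e,\qquad \nu=Z\operatorname{sign}(c_s).$$

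Let $F(w)=g(\alpha+we)$, and let $P$ interpolate $F$ at the points $s/(8Q)$. Then $\mathbb E[\nu g(\tilde\theta)]=\operatorname{Re}P(\mathrm iy)$. Hermite's remainder formula reads
$$F(\mathrm iy)-P(\mathrm iy)=\frac1{2\pi\mathrm i}\oint_{|w|=3/4}\frac{F(w)}{w-\mathrm iy}\prod_{s=-Q}^Q\frac{\mathrm iy-s/(8Q)}{w-s/(8Q)}\,dw.$$
Each factor in the product has modulus at most $(5/32)/(5/8)=1/4$. This proves the bias bound.

For the variance, separate the cases $s=0$ and $s\ne0$:
$$\mathbb E\|\nu g(\tilde\theta)-g(\alpha)\|^2\le(8z^2)^2M^2+4z^2(5/2)^2M^2\le29z^2M^2.$$
Substitute $z=8Qy$. ∎

*Proof of Theorem 2.*

**The program.** The nodes are $h_{tj},o_{tj},b_{tj}$ for $t<T$, and $\theta_{tj}$ for $t\le T$. Thus $V\le5NT$. Give each final weight $\theta_{Tj}$ the node weight $\pi=1/N$, and every other node $\pi=1/(NT)$.

By (T), condition (P1) holds with term bounds $M/N$ in the sums over units, $\tau M/T$ in the sums over steps, and $M$ for the loss gradient.

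Order the masks by step. Within a step, list the forward masks by increasing layer, then the backward masks by decreasing layer. This gives (P3).

The term bounds at a node sum to at most $2\tau M$. For a fixed argument node $v'$, the targets of each type $h,o,b$ contribute at most $M\pi_{v'}$ to $\sum_v\pi_vD_{vv'}$. The non-final weights contribute at most $\tau M\pi_{v'}$, and so do the final weights. Hence (P2) holds with $B=5\tau M$.

A given mask appears at most once at a node, so (P4) holds with $\beta=\tau M/k$. There are $2NT$ masks, and each has $m_a\le3\tau M/(NT)$.

Since $\log(2V/\delta)\le3\lambda$, we have $\rho^2\le540\kappa^2\lambda/k$. Put $Q=\lceil\lambda\rceil$. For large enough $C$,
$$\rho\le\min\Big\{\frac1{72\Lambda B},\frac1{32Q}\Big\}.$$
Theorem 5 supplies the event $G$. As $S=pNT$, every observable has
$$\mathbb E\big[\mathbf 1_G\|O(u)-O(u^*)\|^2\big]\le1152\,\kappa^2/S.\tag{7}$$

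**Rounding.** Write $\hat\theta_j$ and $\theta_j^*$ for the sampled and exact final weights. Apply (7) to the observable for which $q_j$ places $\theta-\theta^*_j$ in the $j$-th block of a direct sum. This gives
$$\mathbb E\Big[\mathbf 1_G\frac1{N^2}\sum_j\|\hat\theta_j-\theta_j^*\|^2\Big]\le1152\,\kappa^2/S.\tag{8}$$

On $G$, apply Lemma 2 independently to each unit. Computing the rounding probabilities takes $O(NQ)=O(S)$ operations. Fix $x$, and write $g_j(\theta)=\phi_j(\theta,h_j^*(x);x)$. For any fixed set $U$ of units, define
$$\Delta_U=\frac1N\sum_{j\in U}\big(\nu_jg_j(\tilde\theta_j)-g_j(\theta_j^*)\big).$$
Split $\Delta_U$ into three parts.

1. The training error $\frac1N\sum_{j\in U}\operatorname{Re}(g_j(\hat\theta_j)-g_j(\theta_j^*))$ has second moment $O(M^2\kappa^2/S)$ on $G$, by (7) with $q_j=g_j/M$.
2. The conditional rounding bias is at most $16^{-Q}M\le M/\sqrt S$.
3. The centered rounding errors are independent given the training run. By Lemma 2 and (8), their contribution has second moment $O(Q^2M^2\kappa^2/S)$ on $G$.

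Thus $(\mathbb E[\mathbf 1_G\|\Delta_U\|^2])^{1/2}\le\Delta:=C'M\kappa\lambda/\sqrt S$, with $C'$ absolute.

**The test pass.** Let $\tilde h_j(x)$ be the stream entering unit $j$ of $\tilde f$, with $j=N+1$ denoting the output. Put
$$\epsilon_j=\big(\mathbb E[\mathbf 1_G\|\tilde h_j(x)-h_j^*(x)\|^2]\big)^{1/2}.$$
Take $U=\{i:i\prec j\}$, or all units when $j=N+1$. By (E) and $|\nu_i|\le3/2$,
$$\epsilon_j\le\Delta+\frac{3\Gamma}{2N}\sum_{i<j}\epsilon_i.$$
The discrete Grönwall inequality gives $\epsilon_{N+1}\le e^{3\Gamma/2}\Delta$. ∎

*Proof of Proposition 3.* The final weights are arguments of no term. Hence $K=I+JK'$, where $K'$ is the restriction of $K$ to the other nodes, padded with zeros. Cauchy's estimate gives $|J|\le D$, so
$$\Lambda\le1+3B\,\big\||K'|\big\|_\diamond.$$
On those other nodes $\pi$ is constant, and $|K'|\le\sum_rD^r$.

Put $\gamma=8M$, $\mu=\tau\gamma^4e^{2\gamma}$ and $E_t=e^{\mu t/T}$. Define
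$$\psi(\theta_{tj})=E_t,\quad\psi(h_{tj})=\gamma e^{\gamma j/N}E_t,\quad\psi(o_{tj})=\gamma^2e^\gamma E_t,\quad\psi(b_{tj})=\gamma^3e^{\gamma(2-j/N)}E_t.$$
Split the matrix $D_{vv'}\psi(v')/\psi(v)$ into blocks according to the four node types. Every block has row and column sums at most $M/\gamma$:

- A block between different types within one step had sums at most $M$, and its ratios of $\psi$ are at most $1/\gamma$.
- The blocks from $h$ to $h$ and from $b$ to $b$ have sums at most $\frac MN\sum_{r\ge1}e^{-\gamma r/N}\le M/\gamma$.
- A block with target $\theta$ has sums at most $\frac{\tau M}T\gamma^3e^{2\gamma}\sum_{r\ge1}e^{-\mu r/T}\le M/\gamma$.

The rescaled matrix therefore has row and column sums at most $1/2$. Summing its powers and undoing the scaling gives $\||K'|\|_\diamond\le2\gamma^3e^{2\gamma+\mu}$. This proves the first claim.

In linear regression there is one layer, $h^{\rm in}=0$, $\phi_j=\theta x_j$ and $\ell_t(o)=(o-y_t)^2/2$. Consider any recursion
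$$d_{t+1}=(I-\eta x_tx_t^\top/N)\,d_t+\eta r_t,\qquad d_0=0,\qquad\|r_t\|_\infty\le c.\tag{9}$$
The matrices are Euclidean contractions, so $\|d_t\|/\sqrt N\le c\tau$. Hence $|x_t^\top d_t|/N\le c\tau$. Summing the increments gives $\|d_t\|_\infty\le c\tau(1+\tau)$.

The exact weights satisfy (9) with $c=1$, so $M=O(\tau^2)$.

All nodes are scalar. It thus remains to bound the solutions of $v=s+Jv$ and $v=s+J^\top v$ on the non-final nodes, for $\|s\|_\infty\le1$. In the first system, $d_t=v(\theta_t)-s(\theta_t)$ satisfies (9) with $c=3$. In the second, $d_t=\eta\sum_{t<t'<T}v(\theta_{t'})$ satisfies (9) in reversed time, again with $c=3$. In both cases every entry of $v$ is at most $3+\max_t\|d_t\|_\infty$ in absolute value. Hence $\||K'|\|_\diamond=O(\tau^2)$, and $\kappa$ is polynomial in $\tau$. ∎

The Corollary follows by taking $\delta=1/(NT)$ and the smallest $k$ allowed in Theorem 2.

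### B.4 Proofs for Section 6 - Fully-Connected Layers

*Proof of Theorem 3.* The nodes are the variables $W,z,e,o$ in (4) and in the test pass. The weights $\pi$ are as follows.

| Nodes | $W$ | $z,e$ | $o$ |
|---|---|---|---|
| Steps $t<T$ | $1/(n^2T)$ | $1/(nT)$ | $1/T$ |
| Final weights and test pass | $1/n^2$ | $1/n$ | $1$ |

Each term has at most three arguments. Its bound is $M/n$, $\tau M/T$ or $M$, according to its prefactor. Within a step, order the masks as $\xi^0,\dots,\xi^L,\zeta^L,\dots,\zeta^2,\chi$. This gives (P1) and (P3).

The term bounds at a node sum to at most $\tau M$. Now consider the weighted column sum of a node $z^l_{ti}$, divided by its own weight. The forward and backward passes contribute at most $M$ each. The two adjacent weight matrices contribute at most $2\tau M$ each. The same count gives at most $3\tau M$ for a node $e$, at most $2M$ for a node $W$, and at most $M$ for the remaining nodes. So (P2) holds with $B=6\tau M$. Condition (P4) holds with $\beta=\tau M/k$.

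There are $O(LnT)$ masks $\xi,\zeta$, each with $m_a\le M/(nT)$. There are $Ln^2T$ masks $\chi$, each with $m_a\le2\tau M/(n^2T)$. Hence
$$\sum_a\frac{m_a^2}{p_a}=O\Big(\frac{LM^2}{kT}+\frac{L\tau^2M^2}{k\max(n^2,T)}\Big).$$
Since $V=O(Ln^2T)$, the condition on $k$ lets us apply Theorem 5. Taking the test output minus its exact value as the observable proves the error bound.

At a given step, $z$ and $e$ are needed only at neurons that have a nonzero mask $\xi$ or $\zeta$, or that are an endpoint of a weight with nonzero $\chi$. Over the whole run, the expected number of such neurons is $O(Lk(T+n^2))$. Each value is a sum over the sampled neurons of an adjacent layer. There are $k$ of these in expectation, independently of whether the value is needed. This proves the cost bound.

To bound $\Lambda$, repeat the rescaling in Proposition 3 with $\psi=\gamma^se^{\mu t/T}$. Here $s=0,\dots,2L+1$ is the position of the node's type in the list $W,z^1,\dots,z^L,o,e^L,\dots,e^1$. The within-step part of the rescaled $D$ has norm $O(M/\gamma)$. The part between steps has norm $O(\tau M\gamma^{2L+1}/\mu)$. Choose $\gamma=O(M)$, and then $\mu=O_{M,L}(\tau)$, so that the total is at most $1/2$. The final weights and the test pass add $L+2$ stages, each of which multiplies the bound by at most $O(B)$. ∎

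### B.5 Proofs for Section 7 - Optimality

*Proof of Theorem 4.* We reduce from the classical problem of estimating an average [19]. Take one layer with $h^{\rm in}=0$, $\phi_j=\theta x_j$, zero initial weights, $\ell_t(o)=-o$, $\tau=1$ and $x_t\in\{\pm1\}^N$. At the all-ones test input, $f^*$ equals the average of the $NT$ signs $x_{tj}$. Inspecting a unit-example pair reveals one sign.

Let $\mu=1/(4\sqrt S)$. Draw the signs independently with common mean $\mu$ or $-\mu$, each case having probability $1/2$. One new sign contributes at most $3\mu^2$ to the relative entropy between the two transcript laws. By the chain rule, that entropy is at most $3/16$. By Pinsker's inequality, the sign of the estimate identifies the wrong case with probability at least $0.34$.

By Chebyshev's inequality, the average differs from its mean by more than $\mu/2$ with probability at most $64S/(NT)\le0.064$. So the error is at least $\mu/2$ with probability at least $1/4$. The mean squared error is at least $\mu^2/16=1/(256S)$. ∎

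*Proof of Proposition 4.* Write $f(x)=\frac1N\sum_j\theta_jx_j$. Let $m$ and $q$ be the averages of $\theta_j$ and $\theta_j^2$. The excess risk is
$$(m/2-\alpha)^2+\frac{3q}{4N}.$$
If $m\le1/4$, the first term is at least $1/64$. Otherwise $q\ge m^2>1/16$. Hence $N=\Omega(1/\varepsilon)$.

Also, $m/2$ must estimate $\alpha$ within $\sqrt\varepsilon$. Even if the hidden signs are revealed, the only information about $\alpha$ is in the $T$ independent signs $y_tz_t$, which have mean $\alpha$. The two-point argument above gives $T=\Omega(1/\varepsilon)$.

For the upper bound, take $N=T$, $\tau=2\log T$ and zero initialization. In the exact run, (9) gives $q\le\tau^2$ and $|o_t|\le\tau$. The average weight obeys
$$m_{t+1}=m_t-\eta\Big(\frac{1+3/N}4\,m_t-\frac\alpha2\Big)+\eta\,r_t,$$
where $r_t$ is a martingale difference with conditional variance at most $(1+\tau)^2$. Therefore
$$\mathbb E\Big(m_T-\frac{2\alpha}{1+3/N}\Big)^2=O\big(e^{-\tau/2}+\eta\tau^2\big).$$
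The exact run thus has expected excess risk $O(\log^3T/T)$.

Here $\Gamma=0$, and $\kappa=\operatorname{polylog}T$ for every data sequence by Proposition 3. Apply Theorem 2 conditionally on the data, with $\delta=1/20$ and $k=\operatorname{polylog}T$. On $G$, the mean squared difference between $\tilde f$ and $f^*$ is $O(1/T)$.

By Markov's inequality, $\tilde f$ has excess risk $O(\log^3T/T)$ with probability at least $0.9$. The expected cost is $T\operatorname{polylog}T$. Take $T=\Theta(\varepsilon^{-1}\log^3(1/\varepsilon))$. ∎
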